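# The Price of an Unknown Link in Nonlinear Factor-Guided Functional PCA: Minimax Prediction and Oracle Efficiency on a Fixed Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor-guided functional principal component analysis summarizes $p$ curves per subject by $q$ factor processes with $K$ scores each, and predicts an outcome linearly from the scores. We let the curves depend on the factors through an unknown bi-Lipschitz link of smoothness $\beta>1$, and determine what this costs. We assume $K\ge2$, a fixed common grid of $N$ points at which the eigenfunctions are in general position, white measurement error of variance $\sigma^2$, and a score density bounded above and below on a convex body. The scores may be dependent.

For $N\ge K+1$ and $\beta\ne q/2$, the minimax prediction risk from $n$ subjects is of order $n^{-1}+\sigma^2/p+n^{-2\beta/q}$, and a procedure built from convex quadratic programs attains it. When $\beta>q/2$, the link is asymptotically free, including the leading constant and at any relative growth of $n$ and $p$. Precisely, for Gaussian errors and a continuous score density, the procedure matches the best predictor that knows the link, the eigenfunctions and the score distribution. With one grid point fewer, $N=K$, the minimax risk is at least of order $n^{-2\beta/(2\beta+q)}$.

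**Key words and phrases:** High-dimensional functional data; nonlinear factor model; minimax rate; oracle efficiency; Korn inequality.

## 1 Introduction

Imaging studies of Alzheimer's disease record a curve for each of many brain regions, with the aim of predicting cognitive function. Wen, Li, Kong and Lin (2025), building on Wen and Lin (2022), approach this through space-factor-guided functional principal component analysis (SF-FPCA). In their model the curves are linear in a few factor processes, each process has a finite Karhunen–Loève expansion, and the outcome is regressed on the scores. Linearity is a real restriction, since the curves are transformed densities and a linear model on one scale is generally nonlinear on another. Wen et al. (2025) leave open whether a nonlinear version is computationally and theoretically feasible.

The difficulty is that a nonlinear factor is ordinarily defined only up to a change of coordinates. A regression that is linear in the right coordinates is nonparametric in the others. One would therefore expect the parametric error $n^{-1}$ to deteriorate to the rate $n^{-2\beta/(2\beta+q)}$ of Stone (1982).

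Related work falls into three groups. The first concerns large factor models. Prediction from linear factors is well understood (Bai and Ng, 2006). For nonlinear factors, Feng (2023) estimates the common component at the optimal nonparametric rate, but the latent coordinates are not recovered, so forecasting remains nonparametric.

The second is nonlinear independent component analysis. It is unidentifiable in general (Hyvärinen and Pajunen, 1999). Temporal or spatial dependence identifies independent sources, up to coordinatewise transformations (Schell and Oberhauser, 2023; Hälvä et al., 2024).

The third and closest group removes coordinatewise distortions of a low-rank vector (Kruskal and Shepard, 1974; Yang et al., 2020; Lyu and Fu, 2022). Lyu and Fu show that a linear relation among the undistorted coordinates identifies such distortions without independence. For noiseless data and a global minimizer of a nonconvex criterion, they bound the mean squared second derivative of the remaining distortion by an approximation error plus $O(n^{-1/4})$. To our knowledge, none of these lines of work gives a minimax rate or an efficiency result for prediction through an unknown multivariate link.

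We show that, under the conditions of Section 2 and with at least $K+1$ grid points, the expected deterioration does not occur. Up to an arbitrarily small multiple of $n^{-1}+\sigma^2/p$, our predictor has the risk of an oracle that knows the link, plus $O(n^{-2\beta/q})$. There is an extra factor $\log^2n$ when $\beta=q/2$. The added term is the rate of *noiseless interpolation* (Kohler and Krzyżak, 2013), and we prove that it is unavoidable. With only $K$ grid points, Stone's rate is again a lower bound.

We take from Lyu and Fu the principle of exploiting a linear relation, and our criterion is a constrained version of the additive principal components of Donnell, Buja and Stuetzle (1994). Three further ingredients give the sharp result. A Korn-type inequality shows that identification is stable in $L^2$. A multiscale sampling inequality transfers this stability to the sample. Finally, measurement error acts as a gradient penalty that selects the most efficient inverse of the link.

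Section 2 introduces the model, and Section 3 describes the estimator. Section 4 states the risk bounds, and Section 5 discusses their scope. All proofs are in the Supplementary Material below.

## 2 Model

Fix integers $q\ge1$ and $N\ge K\ge2$, and put $r=qK$. Factor process $j$ has scores $\xi_{j1},\dots,\xi_{jK}$ and eigenfunctions $\Phi_j(t)\in\mathbb R^K$. Collect the scores in $\zeta\in\mathbb R^r$, and let $A_l=\mathrm{diag}\{\Phi_1'(t_l),\dots,\Phi_q'(t_l)\}\in\mathbb R^{q\times r}$. We observe $n$ independent copies of $(X,Y)$, where

$$X(t_l)=g_l(h_l)+\Delta_l+u_l\in\mathbb R^p,\qquad h_l=A_l\zeta,\qquad l=1,\dots,N,\tag{1}$$

$$Y=\mu+e,\qquad \mu=\theta_0+\theta'\zeta.\tag{2}$$

The links $g_l:\mathbb R^q\to\mathbb R^p$, the eigenfunctions and the law of $\zeta$ are unknown. SF-FPCA is the case of a common linear link with $\Delta_l=0$. The remainder $\Delta_l$ allows for misspecification, such as a truncated Karhunen–Loève tail.

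We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the $L^2$ norm over one subject, $\nabla$ for the Jacobian, and $^+$ for the Moore–Penrose inverse. For integer $\beta$, the Hölder space $C^\beta$ means $C^{\beta-1,1}$. Fix $\beta>1$ and $L>1$. We impose the following conditions.

**(C1)** The density of $\zeta$ lies in $[1/L,L]$ on a convex body $\Omega$ and vanishes elsewhere, where $B(0,1/L)\subset\Omega\subset B(0,L)$.

**(C2)** $|\Phi_j(t_l)|\le L$. For each $j$, any $K$ of the vectors $\Phi_j(t_1),\dots,\Phi_j(t_N)$ form a matrix with least singular value at least $1/L$.

**(C3)** Each coordinate of $g_l$ has $C^\beta(\mathbb R^q)$ norm at most $L$, and $|g_l(x)-g_l(y)|\ge\sqrt p\,|x-y|/L$ on $U_l=A_l\Omega$.

**(C4)** The stacked error $u$ is independent of $\zeta$, with mean zero and covariance $\sigma^2I_{Np}$, where $\sigma\le L$. For unit vectors $a$, $\mathbb E(a'u)^8\le L\sigma^8$. Also $|\Delta_l|\le2L\sqrt p$ and $\mathbb E|\Delta_l|^2\le p\tau^2$.

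**(C5)** $\theta_0^2+|\theta|^2\le L^2$, and $e$ is independent of $(\zeta,X)$, with mean zero and variance $\sigma_e^2\le L$.

Condition (C3) is the nonlinear form of the strong-factor assumption. Linear links with bounded, pervasive loadings satisfy it after a cutoff outside $U_l$. No spatial structure is required, so links that are smooth in location plus piecewise constant across regions are included. We call $q,K,N,\beta,L$ the *class constants*.

Fix a grid index $m>K$ and relabel it as $0$. By (C2) and Cramer's rule, there are diagonal matrices $M_l$, bounded and with bounded inverses, such that

$$\sum_{l=0}^KM_lh_l=0,\qquad M_0=I_q.\tag{3}$$

The next theorem says that every approximate additive relation among $h_0,\dots,h_K$ is close to a multiple of (3). It is proved in Supplementary Material A.

**Theorem 1.** *Assume (C1), (C2) and $N>K$. For any continuous $\varphi_0,\dots,\varphi_K:\mathbb R^q\to\mathbb R^q$, there are a $q\times q$ matrix $T$ and vectors $c_l$ such that*

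$$\sum_{l=0}^K\|\varphi_l(h_l)-TM_lh_l-c_l\|\le C\Big\|\sum_{l=0}^K\varphi_l(h_l)\Big\|,$$

*where $C$ depends only on $q,K,L$.*

For independent scalar summands, Johnson and Barron (2004) give an inequality in the same spirit.

## 3 Estimation Procedure

Let $N>K$. The tuning constants are $\lambda,D,j_0,\Lambda_0,\Lambda_1,\Lambda_2$. Split the subjects into two subsamples of size $\lceil\lambda n\rceil$ and a third containing the rest. Outcomes are used only in the third.

### 3.1 Initial Reduction

Let $V_l$ contain the $D$ leading orthonormal eigenvectors of $\sum_iX_i(t_l)X_i'(t_l)$ in the first subsample, or all $p$ of them if $p<D$. For every other subject, put

$$Z_l=p^{-1/2}V_l'X(t_l).$$

### 3.2 Linearizing Step

Take a compactly supported wavelet basis of regularity greater than $\beta$ on the space containing $Z_l$, with the scaling functions included at level $0$. Scale each element $\chi_{jk}$ to have supremum norm one. Keep those with $2^j\le n$ whose support meets $B(0,L+1)$, and set

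$$\mathcal B(\Lambda)=\Big\{\sum_{j,k}a_{jk}\chi_{jk}:|a_{jk}|\le\Lambda2^{-j\beta}\Big\}.$$

A *test vector* $v$ is a $q$-tuple of these wavelets with levels at most $j_0$. Let $\|\cdot\|_n$ and $\mathrm{cov}_n$ refer to the second subsample. For each $m>K$, again labelled $0$, consider

$$\min_{\psi_0,\dots,\psi_K\in\mathcal B(\Lambda)^q}\Big\|\sum_{l=0}^K\psi_l(Z_l)\Big\|_n^2\quad\text{subject to}\quad\mathrm{cov}_n\{\psi_0(Z_0),v(Z_0)\}=I_q.\tag{4}$$

Choose the test vector $\hat v$ that gives the least value when $\Lambda=\Lambda_0$. Then solve (4) with $v=\hat v$ and $\Lambda=\Lambda_2\ge\Lambda_0$, and call the solution $\hat\psi^{(m)}_l$. If no program is feasible, predict zero.

Each instance of (4) is a convex quadratic program. Only $O(n\log n)$ wavelets are nonzero at the data, and the number of programs does not depend on $n$ or $p$.

### 3.3 Correction and Prediction

For $z=(z_1,\dots,z_N)$, define preliminary scores and residuals by

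$$S(z)=\big(\hat\psi_l^{(K+1)}(z_l)\big)_{l\le K},\qquad F(z)=\Big(\sum_{l\in\{1,\dots,K,m\}}\hat\psi_l^{(m)}(z_l)\Big)_{m>K}.$$

Let $W(z)$ be the projection of $\nabla S(z)\{\nabla F(z)\}^+$ onto the Frobenius ball of radius $\Lambda_1$. The final scores come from one Gauss–Newton correction:

$$\hat\zeta=S(Z)-W(Z)F(Z).\tag{5}$$

Regress $Y$ on $(1,\hat\zeta)$ by least squares in the third subsample. The prediction $\hat\mu$ for a new subject is its fitted value, truncated to $[-L(L+1),L(L+1)]$.

## 4 Analysis of the Prediction Risk

The risk is $\mathcal R(\hat\mu)=\mathbb E(\hat\mu-\mu)^2$, averaged over the training sample and an independent new subject. Define

$$J(\zeta)=\frac1p\sum_{l=1}^NA_l'\nabla g_l(h_l)'\nabla g_l(h_l)A_l,\qquad \mathcal R^*=\frac{(r+1)\sigma_e^2}{n}+\frac{\sigma^2}{p}\,\theta'\,\mathbb E\{J(\zeta)^{-1}\}\,\theta .$$

The first term of $\mathcal R^*$ is the asymptotic risk of least squares with observed scores. The second is the information bound for recovering the new subject's scores when the link is known. Put

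$$\delta^2=\frac1n+\frac{\sigma^2}p,\qquad \rho_n=\begin{cases}n^{-2\beta/q},&\beta\ne q/2,\\ n^{-1}\log^2n,&\beta=q/2.\end{cases}$$

**Theorem 2.** *Let $N\ge K+1$ and $\eta>0$. There are tuning constants and a constant $C$, depending only on $\eta$ and the class constants, such that under (C1)–(C5) and $\delta\le1/C$,*

$$\mathcal R(\hat\mu)\le\mathcal R^*+\eta\,\delta^2+C(\rho_n+\tau^2).$$

**Theorem 3.** *Let $\tau=0$, let $u$ and $e$ be Gaussian with $\sigma_e=1$, and let $p\ge q$. Suppose that $L$ is sufficiently large given $q,K,N,\beta$.*

*(a) Fix a score density that satisfies (C1) and is continuous on $\Omega$, and an open ball $\Theta$ of admissible $(\theta_0,\theta)$. Let $\sigma>0$. As $\delta\to0$, uniformly over links and eigenfunctions satisfying (C2) and (C3),*

$$\inf_{\tilde\mu}\sup_{\Theta}\{\mathcal R(\tilde\mu)-\mathcal R^*\}\ge-o(\delta^2),$$

*even if $\tilde\mu$ may use the links, the eigenfunctions and the score density.*

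*(b) For every $\sigma\in[0,L]$, the minimax risk under (C1)–(C5) is at least $cn^{-2\beta/q}$.*

*(c) If $N=K$, then for every $\sigma\in[0,L]$ the minimax risk is at least $cn^{-2\beta/(2\beta+q)}$.*

*Here $c>0$ depends only on the class constants. Parts (b) and (c) hold even if the link is the same at all grid points.*

In the setting of Theorem 3, with $N\ge K+1$, $\beta\ne q/2$ and $\delta$ small, the two theorems give

$$\inf_{\tilde\mu}\sup\mathcal R(\tilde\mu)\asymp\frac1n+\frac{\sigma^2}{p}+n^{-2\beta/q}.$$

For the lower bound of order $\delta^2$, use part (a) with $\Theta$ bounded away from $\theta=0$.

If $\beta>q/2$, let $\eta$ decrease sufficiently slowly as $n,p\to\infty$. Then $\mathcal R(\hat\mu)\le\mathcal R^*+o(\delta^2)$, which matches the oracle bound (a) at any relative growth of $n$ and $p$. For $q=3$ and $K=2$, the values selected by Wen et al. (2025), this requires three quantile levels and $\beta>3/2$.

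## 5 Discussion

Under (C1)–(C5), low rank in time determines the coordinates in which the regression is linear, and it does so without using the outcomes. One redundant grid point replaces the nonparametric regression rate by the interpolation rate.

The results also clarify the role of spatial guidance. When $\beta>q/2$, our procedure uses no spatial coordinates and matches an oracle that knows the whole link. In the setting of Theorem 3(a), spatial information therefore cannot improve prediction to first order. It may still matter for weak factors, small samples and interpretation.

The theory has limitations. The grid is common and fixed, the scores are bounded, and the tuning requires the class constants. A logarithmic gap remains at $\beta=q/2$. We have not studied the procedure numerically.

## Supplementary Material

### A. Proof of Theorem 1

We adapt the duality proof of Korn's inequality, using the following result (Bogovskiĭ, 1979; Costabel and McIntosh, 2010). Given a ball $B$, there is a single linear operator $\mathcal T$ with these properties on every bounded domain $O$ that is star-shaped with respect to $B$:

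- it maps $C_c^\infty(O)$ into $C_c^\infty(O)^r$;
- $\operatorname{div}\mathcal T\phi=\phi$ whenever $\int\phi=0$;
- $\|\mathcal T\phi\|_{H^{k+1}}\le C_k\|\phi\|_{H^k}$ for $k\ge0$.

Take $B=B(0,1/(2L))$. The constants for $O=B(0,L)$ then serve for the interior of every $\Omega$ in (C1).

It suffices to treat scalar $\varphi_l$. Put $f=\sum_l\varphi_l\circ A_l$. Fix $l$ and two other distinct indices $l_1,l_2$, which exist because $K\ge2$. By (C2), any $K$ of the matrices $A_k$ stack to a matrix with bounded inverse. Hence for $s=1,2$ there is a bounded linear map $E_s$ on $\mathbb R^r$ with

$$A_lE_s=A_l,\qquad A_kE_s=0\quad(k\notin\{l,l_s\}).$$

Each term of $f$ other than the $l$th is constant along the range of $E_1$ or of $E_2$. Therefore, as distributions,

$$\partial_y\partial_{\tilde y}(\varphi_l\circ A_l)=\partial_{E_1y}\partial_{E_2\tilde y}f\qquad(y,\tilde y\in\mathbb R^r).\tag{6}$$

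Let $\phi\in C_c^\infty(\operatorname{int}\Omega)$ be Lebesgue-orthogonal to the affine functions. Then $\int(\mathcal T\phi)_a=-\int\zeta_a\phi=0$, so we may apply $\mathcal T$ again to each coordinate. This gives $\phi=\sum_{a,b}\partial_a\partial_b\phi_{ab}$, with $\phi_{ab}\in C_c^\infty(\operatorname{int}\Omega)$ and $\|\phi_{ab}\|_{H^2}\le C\|\phi\|$. By (6),

$$\Big|\int(\varphi_l\circ A_l)\,\phi\Big|\le C\|f\|\,\|\phi\|.$$

Such $\phi$ are dense in the orthogonal complement of the affine functions. Thus $\varphi_l\circ A_l$ is within $C\|f\|$ of an affine function in $L^2(\Omega)$.

For a unit vector $y\in\ker A_l$, the function $\varphi_l\circ A_l$ is invariant under translation by $y/(2L)$. Comparing $B$ with its translate shows that the affine approximation has slope $O(\|f\|)$ along $y$. We may therefore take it to be $b_l'A_l\zeta+c_l$.

Summing over $l$ gives $|\sum_lb_l'A_l|\le C\|f\|$. Subtracting $b_0'\sum_lM_lA_l=0$ and inverting the stack of $A_1,\dots,A_K$ gives $|b_l'-b_0'M_l|\le C\|f\|$. Take $b_0'$ as the corresponding row of $T$. ∎

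### B. Auxiliary Lemmas

Put $\epsilon=\sigma/\sqrt p$ and $\alpha=\beta/q$, and fix $\gamma\in(1,\min\{\beta,2\})$. Unless stated otherwise, constants may depend on the class and tuning constants.

**Lemma 1.** *If $f$ maps $\Omega$ into a Euclidean space and has bounded $C^\gamma$ norm, then*

$$\sup|f|\le C\|f\|^{2/(r+2)},\qquad\sup|\nabla f|\le C(\sup|f|)^{1-1/\gamma}.$$

*The constant depends only on that norm and the class constants.*

*Proof.* For $\zeta\in\Omega$ and $0<s\le1$, the ball $\{(1-s)\zeta+sy:|y|\le1/L\}$ lies in $\Omega$. It has probability at least $cs^r$ and is within $2Ls$ of $\zeta$. Taking $s=c|f(\zeta)|$ proves the first bound. Taylor expansion at $(1-s)\zeta+sy$ and at $(1-s)\zeta$ gives $s|\nabla f(\zeta)y|\le2\sup|f|+Cs^\gamma$. Taking $s=c(\sup|f|)^{1/\gamma}$ proves the second. ∎

**Lemma 2.** *Let $G_l=p^{-1/2}V_l'g_l$. There is a sequence $\omega_D\to0$, depending only on the class constants, with the following property. If $D$ is large and then $\delta+\tau$ is small, with probability $1-O(n^{-2})$ we have, on every $U_l$,*

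$$|G_l(x)-G_l(y)|\ge\frac{|x-y|}{2L},\qquad\nabla G_l'\nabla G_l\succeq p^{-1}\nabla g_l'\nabla g_l-\omega_DI_q.$$

*Proof.* Let $\hat\Sigma$ be the sample second-moment matrix of $X(t_l)/\sqrt p$, and let $\Sigma=\mathbb E\{g_l(h_l)g_l(h_l)'\}/p$. By (C4),

$$\|\mathbb E\hat\Sigma-\Sigma\|_{\rm op}\le C(\epsilon+\tau),\qquad \mathbb E|\hat\Sigma-\mathbb E\hat\Sigma|^4\le Cn^{-2}.$$

Hence $\|\hat\Sigma-\Sigma\|_{\rm op}\le D^{-2}$ with probability $1-O(n^{-2})$.

Compare $P=V_lV_l'$ with the projection onto the span of the values of $g_l$ on a $D$-point net of $U_l$. Since $P$ maximizes $\operatorname{tr}(P\hat\Sigma)$, we obtain

$$p^{-1}\|(I-P)g_l(h_l)\|^2\le CD^{-2/q}+2/D,$$

with $C$ depending only on the class constants. By Lemma 1, $p^{-1/2}(I-P)\nabla g_l$ is uniformly small on $U_l$ when $D$ is large. Both claims follow from (C3) and the convexity of $U_l$. ∎

From now on we condition on the first subsample and assume this event. By Cauchy–Schwarz, $|G_l|\le L$ and $G_l$ has bounded $C^\beta$ norm.

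**Lemma 3.** *For each $\kappa>0$ there is a map $\psi_l^*$, supported in $B(0,L+1)$ and with $C^\beta$ norm at most $C(\kappa,D)$, such that for $x\in U_l$,*

$$\psi_l^*(G_l(x))=x,\qquad|\nabla\psi_l^*(G_l(x))-\nabla G_l(x)^+|\le\kappa.$$

*Proof.* Drop the index $l$. Take a maximal $s$-separated set $\{G(x_a)\}$ in $G(U)$, and put $P_a=\nabla G(x_a)^+$. The map $P_aG$ has derivative $I_q$ at $x_a$. It therefore has a $C^\beta$ inverse near $x_a$, with uniform radius and bounds.

For small $s$, define $\psi_a=(P_aG)^{-1}\circ P_a$ on $B(G(x_a),4s)$. If $x\in U$ and $G(x)$ lies in this ball, then $|x-x_a|\le8Ls$ by Lemma 2. Hence $\psi_a(G(x))=x$, and the derivative $\{P_a\nabla G(x)\}^{-1}P_a$ is within $\kappa$ of $\nabla G(x)^+$.

Set $\psi^*=\sum_a\pi_a\psi_a$, where the $\pi_a\ge0$ are smooth, supported in these balls, and sum to one near $G(U)$. At $G(x)$, the extra term in the derivative is $x\sum_a\nabla\pi_a=0$. ∎

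We use two standard facts about wavelets (Meyer, 1992). Members of $\mathcal B(\Lambda)$ have $C^\gamma$ norm at most $C\Lambda$. A $C^\beta$ function has coefficients $O(2^{-j\beta})$, so truncating its expansion at level $j$ causes uniform error $O(2^{-j\beta})$. Write $\Pi$ for truncation at $2^j\le n$.

Let $\mathcal F$ consist of the functions $\sum_{l=0}^K\psi_l\circ G_l\circ A_l$ on $\Omega$, with $\psi_l\in\mathcal B(\Lambda_2)$. Only $O(2^{jq})$ wavelets of level $j$ meet $G_l(U_l)$. Thus for each $k\ge1$ there is a linear space $\mathcal V_k$, of dimension at most $k$, with

$$\sup_{f\in\mathcal F}\ \inf_{\tilde f\in\mathcal V_k}\ \sup|f-\tilde f|\le C_*k^{-\alpha}.\tag{7}$$

**Lemma 4.** *With probability $1-O(n^{-2})$, uniformly over $f\in\mathcal F$,*

$$\|f\|^2\le16\|f\|_n^2+C\rho_n+o(n^{-1}).$$

*Proof.* In this proof $n$ denotes the subsample size, which is proportional to the full size. We use the Vapnik–Chervonenkis relative deviation bound (Boucheron, Bousquet and Lugosi, 2005, Section 5). For a class of sets with shatter coefficient $\mathbb S$, with probability at least $1-x$, every set $E$ in the class satisfies

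$$P(E)\le2P_n(E)+Cn^{-1}\log\{4\mathbb S(2n)/x\}.$$

Apply it to the sets $\{|\tilde f|>t\}$, with $\tilde f\in\mathcal V_k$ and $t>0$, taking $x=n^{-3}$. Sauer's lemma and a union bound give the remainder $C(k/n)\log(en/k)$, simultaneously for all $k\le n$.

Put $t_n=4C_*n^{-\alpha}$. For $t_n\le t\le\sup|f|$, use (7) with the least $k$ such that $C_*k^{-\alpha}\le t/4$. Then

$$P(|f|>t)\le2P_n(|f|>t/2)+C(t_n/t)^{1/\alpha}\log(et/t_n).$$

Integrating against $2t\,dt$ gives

$$\|f\|^2\le t_n^2+8\|f\|_n^2+C\int_{t_n}^{t_n\vee\sup|f|}t\,(t_n/t)^{1/\alpha}\log(et/t_n)\,dt.$$

For $\alpha\le1/2$ the integral is $O(\rho_n)$. For $\alpha>1/2$ it is at most $C(\sup|f|)^{2-1/\alpha}n^{-1}\log n$. By Lemma 1, the last term of the display is then at most $C\|f\|^an^{-1}\log n$ for some $a\in(0,1)$. Young's inequality bounds this by $\|f\|^2/2+o(n^{-1})$. ∎

### C. Proof of Theorem 2

The loss is bounded, so we may assume that $\tau$ is small. We use three conventions, all uniform over the model class.

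- A quantity is *negligible* if, for every $\kappa>0$, it is at most $\kappa\delta^2+C_\kappa(\rho_n+\tau^2)$ once $\delta+\tau$ is small enough. If $a^2$ is negligible, so is $a(\delta+\tau)$.
- A random quantity is $o_*(1)$ if, for every $\kappa>0$, its size exceeds $\kappa$ with negligible probability.
- $C_0$ denotes a constant that depends neither on $\Lambda_2$ nor on the accuracy $\kappa_0$ chosen in Step 2.

Events of negligible probability contribute negligibly to the risk. We discard finitely many of them, and expectations over the training data are restricted to the remaining event.

Write $Z_l=G_l(h_l)+w_l+b_l$, where $w_l$ and $b_l$ are the projections of $u_l$ and $\Delta_l$. The stacked vector $w$ is centered and independent of $\zeta$, with covariance $\epsilon^2I$ and $\mathbb E|w|^8\le C\epsilon^8$. The vector $b$ is bounded, and $\mathbb E|b|^2\le N\tau^2$. Put

$$\nu=\|w\|_n+\|b\|_n+n^{-1},\qquad\varrho=|w|^\gamma+|b|+n^{-1}.$$

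Then $\mathbb E\nu^2\le C(\delta^2+\tau^2)$, and $\mathbb E\varrho^2$ is negligible. Markov's inequality gives $P(\nu>\kappa)\le C_\kappa(\epsilon^4+\tau^2)$ for large $n$, so $\nu=o_*(1)$.

In Steps 1 and 2 we fix $m>K$ and label it $0$.

**Step 1: consistency and conditioning.** Let $\Gamma(v)=\mathrm{cov}\{h_0,v(G_0(h_0))\}$. Take $\psi_l^*$ from Lemma 3 with $\kappa=1$. For large $j_0$, the truncation of $\psi_0^*$ at level $j_0$, evaluated at $G_0(h_0)$, has covariance with $h_0$ close to $\mathrm{cov}(h_0)\succeq cI_q$. By the Cauchy–Binet formula, some test vector $v^\circ$ has $|\det\Gamma(v^\circ)|\ge c(D,j_0)>0$.

By Hoeffding's inequality on a finite net and Lipschitz continuity,

$$\mathrm{cov}_n\{\psi(Z_0),v(Z_0)\}=\mathrm{cov}\{\psi(G_0(h_0)),v(G_0(h_0))\}+o_*(1),\tag{8}$$

uniformly over test vectors and over $\psi$ in any fixed ball $\mathcal B(\Lambda)^q$. When $\Gamma(v)$ has a bounded inverse, define

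$$\psi_l^\circ=T^\circ M_l\Pi\psi_l^*,\qquad T^\circ=\big[\mathrm{cov}_n\{\Pi\psi_0^*(Z_0),v(Z_0)\}\big]^{-1}=\Gamma(v)^{-1}+o_*(1).\tag{9}$$

With $v=v^\circ$ and $\Lambda_0$ large, this is feasible in (4). By (3), its objective is at most $C\nu^2$. Both the selected solution at radius $\Lambda_0$ and the final solution therefore have objective at most $C\nu^2$.

For either solution $\psi$, put $f=\sum_l\psi_l(G_l(h_l))$. Lipschitz continuity gives $\|f\|_n\le C\nu$, so Lemma 4 gives $\|f\|=o_*(1)$. Theorem 1 supplies $T$ and $c_l$ for which

$$d_l=\psi_l(G_l(h_l))-TM_lh_l-c_l\quad\text{satisfies}\quad\|d_l\|\le C_0\|f\|.\tag{10}$$

Boundedness of $\psi_0$ gives $|T|\le C_0\Lambda$, and (8) gives $T\Gamma(\hat v)=I_q+o_*(1)$. At radius $\Lambda_0$, these facts show that $|\Gamma(\hat v)^{-1}|\le C_0$.

Henceforth $f,T,c_l,d_l$ refer to the final solution $\hat\psi$. We have

$$T=\Gamma(\hat v)^{-1}+o_*(1),\qquad |T|+|T^{-1}|\le C_0.$$

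Define the fitted and ideal Jacobians

$$\hat B_l=\nabla\hat\psi_l(G_l(h_l)),\qquad B_l^*=TM_l\nabla G_l(h_l)^+.$$

Lemma 1 applied to $d_l$ gives $(\hat B_l-B_l^*)\nabla G_l(h_l)=o_*(1)$, uniformly on $\Omega$. The rows of $B_l^*$ lie in the range of $\nabla G_l(h_l)$. Hence, again uniformly,

$$|\hat B_l|^2=|B_l^*|^2+|\hat B_l-B_l^*|^2+o_*(1).\tag{11}$$

**Step 2: the noise selects the efficient inverse.** Use (9) with $v=\hat v$, now taking $\psi_l^*$ from Lemma 3 with accuracy $\kappa_0\in(0,1)$. This comparator is feasible if $\Lambda_2$ is large given $\kappa_0$. The matrix $B_l^\circ=T^\circ M_l\nabla\psi_l^*(G_l(h_l))$ satisfies

$$|B_l^\circ|^2\le|B_l^*|^2+C_0\kappa_0+o_*(1).\tag{12}$$

Write $Bw=\sum_{l=0}^KB_lw_l$. Taylor expansion and (3) give

$$\sum_l\hat\psi_l(Z_l)=f+\hat Bw+O(\varrho),\qquad\sum_l\psi_l^\circ(Z_l)=B^\circ w+O(\varrho).$$

By the optimality of $\hat\psi$,

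$$\|f\|_n^2+\|\hat Bw\|_n^2\le\|B^\circ w\|_n^2+2|\langle f,\hat Bw\rangle_n|+C(\nu\|\varrho\|_n+\|\varrho\|_n^2).\tag{13}$$

The last term has negligible expectation.

The functions $\hat B$ and $B^\circ$ of $\zeta$ belong to a fixed bounded equicontinuous family. Take a finite $\kappa$-net of this family in the supremum norm. The fourth-moment bound on $w$ gives

$$\mathbb E\sup_B\big|\|Bw\|_n^2-\epsilon^2\|B\|^2\big|\le C\kappa\epsilon^2+C_\kappa\epsilon^2n^{-1/2}.$$

Since $\kappa$ is arbitrary, the left side is negligible.

For the cross term in (13), replacing $\hat B$ by a net element $B$ costs at most $C\kappa\nu\|w\|_n$. Let $\mathcal P_k$ be the empirical orthogonal projection onto $\mathcal V_k^q$. By (7),

$$|\langle f,Bw\rangle_n|\le C\nu\|\mathcal P_kBw\|_n+Ck^{-\alpha}\|w\|_n.$$

Given the scores, $\mathcal P_k$ is fixed and the vectors $B(\zeta_i)w_i$ are independent and centered. Thus $\mathbb E\|\mathcal P_kBw\|_n^2\le C\epsilon^2k/n$. Take $k=\lceil\kappa'n\rceil$, with $\kappa'$ small given $\kappa$ and the size of the net. We obtain

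$$\mathbb E|\langle f,\hat Bw\rangle_n|\le C\kappa\epsilon(\delta+\tau)+C_\kappa\epsilon n^{-\alpha},$$

so this expectation is also negligible.

Substituting (11) and (12) into (13) cancels the terms $\epsilon^2\|B_l^*\|^2$. Lemma 4 and (10) then yield

$$\mathbb E\Big\{\|f\|^2+\sum_l\|d_l\|^2+\epsilon^2\sum_l\|\hat B_l-B_l^*\|^2\Big\}\le C_0\kappa_0\delta^2+\text{negligible}.\tag{14}$$

The leading constants in Lemma 4 and Theorem 1 do not depend on $\Lambda_2$, so the constant in (14) is indeed of type $C_0$.

**Step 3: the corrected scores.** Let $A$ be the stack of $A_1,\dots,A_N$. Put $Q=\mathrm{diag}\{\nabla G_l(h_l)\}_{l\le N}$ and $\dot G=QA$. Replacing every block of $\nabla S$ and $\nabla F$ by its ideal version gives

$$\dot S=E_SQ^+,\qquad \dot F=E_FQ^+,$$

where $E_S$ and $E_F$ are assembled from the matrices $TM_l$.

The matrix $H=E_SA$ satisfies $|H|+|H^{-1}|\le C_0$, and $E_FA=0$ by (3). The last $N-K$ block columns of $E_F$ form a block diagonal matrix whose blocks are the matrices $T$. Hence $\dot F$ has full row rank $Nq-r$, with least singular value at least $1/C_0$.

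The row space of $\dot F$ lies in the range of $Q$ and is orthogonal to the range of $\dot G$. Counting dimensions gives $\dot F^+\dot F=QQ^+-\dot G\dot G^+$. With $W^*=\dot S\dot F^+$, it follows that

$$\dot S-W^*\dot F=\dot S\dot G\dot G^+=H\dot G^+.\tag{15}$$

The bound on $|W^*|$ depends only on the class constants and $D,j_0,\Lambda_0$. Choose $\Lambda_1$ above it. The pseudoinverse is locally Lipschitz at $\dot F$, and $W$ is bounded by $\Lambda_1$, so

$$|W(Z)-W^*|\le C_0\{|\nabla S(Z)-\dot S|+|\nabla F(Z)-\dot F|\}.$$

Now expand (5) for a fresh subject, using (15) and the Hölder continuity of $\nabla S$ and $\nabla F$. For a bounded vector $c_S$ depending only on the training data,

$$\hat\zeta=H(\zeta+\dot G^+w)+c_S+\mathrm{rem},\tag{16}$$

$$|\mathrm{rem}|\le C_0\sum_{m>K}\Big\{|f|+\sum_l|d_l|+|w|\sum_l|\hat B_l-B_l^*|\Big\}+C\varrho.$$

By (14) and the independence of $w$ and $\zeta$, we have $\mathbb E\|\mathrm{rem}\|^2\le C_0\kappa_0\delta^2+\text{negligible}$.

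Conditions (C2) and (C3) bound $J$ below. Lemma 2 therefore gives

$$\|\theta'\dot G^+w\|^2=\epsilon^2\theta'\mathbb E\{(\dot G'\dot G)^{-1}\}\theta\le\epsilon^2\theta'\mathbb E(J^{-1})\theta+C_1\omega_D\epsilon^2,$$

where $C_1$ depends only on the class constants.

**Step 4: the regression.** Condition on the first two subsamples. Put $x=(1,\hat\zeta')'$, and let $a$ be the residual of $\mu$ after its population projection on $x$. Compare this projection with $\theta_0+\theta'H^{-1}(\hat\zeta-c_S)$. By (16),

$$\mathbb E\|a\|^2\le\epsilon^2\theta'\mathbb E(J^{-1})\theta+(C_1\omega_D+C_0\sqrt{\kappa_0})\delta^2+\text{negligible}.\tag{17}$$

The vector $x$ is bounded. Its second-moment matrix $\Sigma_x$ is bounded below, because $\|\hat\zeta-H\zeta-c_S\|=o_*(1)$. Let $n_3$ be the size of the third subsample. For fixed $\kappa\in(0,1)$, its empirical second-moment matrix dominates $(1-\kappa)\Sigma_x$, except with exponentially small probability. On that event, the conditional risk is at most

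$$\|a\|^2+(1-\kappa)^{-2}\Big|n_3^{-1}\sum_i\Sigma_x^{-1/2}x_i(a_i+e_i)\Big|^2.$$

The summands are independent and centered, so the squared norm has expectation at most $\{(r+1)\sigma_e^2+C\|a\|^2\}/n_3$. For $\lambda\le1/4$, combining this with (17) gives

$$\mathcal R(\hat\mu)\le\mathcal R^*+(C_1\lambda+C_1\omega_D+C_0\sqrt{\kappa_0})\delta^2+\text{negligible}.$$

First choose $\lambda$ and $D$ so that $C_1(\lambda+\omega_D)\le\eta/3$. Next choose $j_0,\Lambda_0,\Lambda_1$ as above. Then choose $\kappa_0$ with $C_0\sqrt{\kappa_0}\le\eta/3$, and finally $\Lambda_2$. The theorem follows. ∎

### D. Proof of Theorem 3

**Part (a).** We use the matrix van Trees inequality (Van Trees, 1968; Gill and Levit, 1995). In a regular model with a smooth compactly supported prior of finite information $I_0$, the expected posterior covariance dominates $(\mathbb E\mathcal I+I_0)^{-1}$, where $\mathcal I$ is the Fisher information.

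Give $\vartheta=(\theta_0,\theta')'$ such a prior on $\Theta$, and reveal the training scores. Then $\vartheta$ and the new subject's $\zeta$ are independent a posteriori. Let $V_\vartheta$ and $V_\zeta$ be their expected posterior covariances, $\bar\theta$ the posterior mean of $\theta$, and $\Sigma_0$ the second-moment matrix of $(1,\zeta')'$. The Bayes risk equals

$$\operatorname{tr}(V_\vartheta\Sigma_0)+\operatorname{tr}(V_\zeta\,\mathbb E\bar\theta\bar\theta').$$

By van Trees, the first term is at least $\{1-o(1)\}(r+1)/n$. Since $\theta$ is bounded and consistently estimable, $\mathbb E\bar\theta\bar\theta'\to\mathbb E\theta\theta'$.

Fix $\kappa>0$. The continuous score density dominates a finite sum $\sum_ka_k\pi_k$, with $a_k\ge0$ and $\sum_ka_k\ge1-\kappa$. Here each $\pi_k$ is a smooth density of finite information $I_k$, supported in a cube of side at most $\kappa$. Revealing the mixture component can only decrease $V_\zeta$. The information in $X$ about $\zeta$ is $\epsilon^{-2}J$, so

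$$V_\zeta\succeq\sum_ka_k(\epsilon^{-2}\mathbb E_{\pi_k}J+I_k)^{-1}.$$

The functions $J$ are uniformly equicontinuous, with eigenvalues bounded above and below. Letting $\epsilon\to0$ and then $\kappa\to0$ gives $V_\zeta\succeq\epsilon^2\{\mathbb E(J^{-1})-o(1)I_r\}$. The Bayes risk is therefore at least the prior mean of $\mathcal R^*$ minus $o(\delta^2)$, which proves (a).

**Construction for (b) and (c).** Take $\Phi_j(t_l)=(1,l,\dots,l^{K-1})'$. Tile $\mathbb R^q$ by cubes $E$ of side $\ell$. Let $\varphi_E$ be rescaled copies of one smooth bump, each supported inside its cube and equal to one at distance at least $s\ell$ from the boundary. Here $s$ is a small constant. With $\mathbf e_1$ the first coordinate vector and $|\omega_E|\le1$, put

$$\Psi_\omega(x)=x+\ell^\beta\mathbf e_1\sum_E\omega_E\varphi_E(x).$$

Since $\beta>1$, for small $\ell$ this is a diffeomorphism. Both it and its inverse have uniformly bounded $C^\beta$ norms on bounded sets.

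A map into $\mathbb R^q$ becomes a link by repeating each coordinate $\lfloor p/q\rfloor$ or $\lceil p/q\rceil$ times and applying a cutoff outside a large ball. The links obtained from $\Psi_\omega$ and $\Psi_\omega^{-1}$ satisfy (C3).

**Part (b).** Use the link from $\Psi_\omega$, with the $\omega_E$ independent and uniform on $[-1,1]$. Let $\zeta$ be uniform on $[-1,1]^r$, let $\mu=\xi_{11}$, and take $\ell=cn^{-1/q}$. Call a cube *visited* if it contains one of the new subject's values $h_1,\dots,h_N$. Let $\mathcal A$ be the event that:

1. each of these values is at least $2s\ell$ from the boundary of its cube;
2. no visited cube contains a factor value of a training subject;
3. the new subject has $\xi_{11}\le1/2$;
4. $\omega_E\ge0$ for every visited cube.

Each $h_l$ has bounded density and bounded support. The first three requirements therefore fail with probabilities at most $Cs$, $Cn\ell^q$ and $1/4$. For small $s$ and $c$, we get $P(\mathcal A)\ge2^{-N}/4$ and $\ell^\beta\le s\ell$.

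On $\mathcal A$, increase the new subject's $\xi_{11}$ by $\ell^\beta$, and decrease $\omega_E$ by one in each visited cube. Every $h_l$ moves by $\ell^\beta\mathbf e_1$ and stays where its bump equals one. The two changes cancel, so all observations are unchanged, while $\mu$ increases by $\ell^\beta$.

This transformation preserves the set of visited cubes and is a translation given that set. It is therefore injective and measure preserving on $\mathcal A$. For every predictor,

$$2\,\mathbb E(\tilde\mu-\mu)^2\ge\mathbb E\,1_{\mathcal A}\{(\tilde\mu-\mu)^2+(\tilde\mu-\mu-\ell^\beta)^2\}\ge P(\mathcal A)\,\ell^{2\beta}/2.$$

This proves (b).

**Part (c).** Let the cubes tile $[-1,1]^q$, and take $\omega_E=\pm1$ inside it and $\omega_E=0$ outside. Let $y_1,\dots,y_K$ be independent and uniform on $[-1,1]^q$. Since $N=K$, the equations $A_l\zeta=\Psi_\omega(y_l)$ define $\zeta$, and its law satisfies (C1).

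Use the link from $\Psi_\omega^{-1}$. Then $X$ is a function of $(y,u)$ that does not involve $\omega$. Take $\mu$ to be the first coordinate of $h_1$. Even if all the $y_l$ are revealed, we face the Gaussian regression

$$Y=y_{11}+\ell^\beta\sum_E\omega_E\varphi_E(y_1)+e.$$

There are of order $\ell^{-q}$ signs. Changing one moves the regression function by a squared $L^2$ distance of order $\ell^{2\beta+q}$, and moves the sample law by a Kullback–Leibler divergence at most $Cn\ell^{2\beta+q}$. Take $\ell$ to be a small multiple of $n^{-1/(2\beta+q)}$. Assouad's lemma (Tsybakov, 2009, Section 2.7) gives risk at least $c\ell^{2\beta}$, which proves (c). ∎

## References

Bai, J. and Ng, S. (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. *Econometrica*, 74:1133–1150.

Bogovskiĭ, M. E. (1979). Solution of the first boundary value problem for the equation of continuity of an incompressible medium. *Soviet Math. Dokl.*, 20:1094–1098.

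Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9:323–375.

Costabel, M. and McIntosh, A. (2010). On Bogovskiĭ and regularized Poincaré integral operators for de Rham complexes on Lipschitz domains. *Math. Z.*, 265:297–320.

Donnell, D. J., Buja, A., and Stuetzle, W. (1994). Analysis of additive dependencies and concurvities using smallest additive principal components. *Ann. Stat.*, 22:1635–1668.

Feng, Y. (2023). Optimal estimation of large-dimensional nonlinear factor models. *arXiv:2311.07243* (revised 2026).

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Hälvä, H., So, J., Turner, R. E., and Hyvärinen, A. (2024). Identifiable feature learning for spatial data with nonlinear ICA. *AISTATS*; arXiv:2311.16849.

Hyvärinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*, 12:429–439.

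Johnson, O. and Barron, A. (2004). Fisher information inequalities and the central limit theorem. *Probab. Theory Relat. Fields*, 129:391–409.

Kohler, M. and Krzyżak, A. (2013). Optimal global rates of convergence for interpolation problems with random design. *Stat. Probab. Lett.*, 83:1871–1879.

Kruskal, J. B. and Shepard, R. N. (1974). A nonmetric variety of linear factor analysis. *Psychometrika*, 39:123–157.

Lyu, Q. and Fu, X. (2022). Provable subspace identification under post-nonlinear mixtures. *NeurIPS*; arXiv:2210.07532.

Meyer, Y. (1992). *Wavelets and Operators*. Cambridge University Press.

Schell, A. and Oberhauser, H. (2023). Nonlinear independent component analysis for discrete-time and continuous-time signals. *Ann. Stat.*, 51; arXiv:2102.02876.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Stat.*, 10:1040–1053.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

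Van Trees, H. L. (1968). *Detection, Estimation, and Modulation Theory, Part I*. Wiley.

Wen, S., Li, Y., Kong, D., and Lin, H. (2025). Prediction of cognitive function via brain region volumes with applications to Alzheimer's disease based on space-factor-guided functional principal component analysis. Manuscript dated March 16, 2025.

Wen, S. and Lin, H. (2022). Factor-guided functional PCA for high-dimensional functional data. *arXiv:2211.12012*.

Yang, B., Fu, X., Sidiropoulos, N. D., and Huang, K. (2020). Learning nonlinear mixtures: identifiability and algorithm. *IEEE Trans. Signal Process.*, 68; arXiv:1901.01568.
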